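# A square-root law for the robustness of random output codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Hsu and Bishop defend an $N$-class classifier by training binary classifiers on secret random splits of the classes. Their security claim rests on an unproved assumption that no perturbation works reliably across splits. We determine how far this assumption is true for halfspaces of margin $\varepsilon$. For every training algorithm, it holds at Euclidean radius $R$ outside $O((R/\varepsilon)^2)$ exceptional classes, and hence for most classes up to a radius of order $\varepsilon\sqrt N$. The ensemble attains this radius against white-box attacks even when its random code is public, and no code guarantees more. Large distance between codewords is no substitute for randomness. On one data set, with the same support vector machine, a random code protects most classes at constant radius, while every linear code of comparable distance, including the Walsh–Hadamard code, is broken at radius $N^{-1/2+o(1)}$ without a query.

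## 1 Introduction

A small perturbation of an input can change the prediction of an accurate classifier [SZS+14], and the same perturbation often fools other classifiers trained for the same task [PMG16]. For linear classifiers that separate the same labeled data, a common adversarial direction provably exists [CRP18]. An ensemble is therefore more promising if its members solve different tasks.

Output codes [DB95, ASS00] provide such ensembles. Each class receives a binary codeword, one classifier is trained for each bit, and the predicted bits are decoded to the nearest codeword. Verma and Swami [VS19] proposed Hadamard output codes as a defense, which was later broken by adaptive attacks [TCBM20, ZTLB20]. Hadamard codes remain in use [GBSF26, LALE26]. Liu, Alpcan, Leckie and Erfani [LALE26] recently certified output-code ensembles by certifying each bit and combining the results. For hard decoding, the radius they obtain is one of the per-bit radii, so it never exceeds the radius of the most robust member.

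Shi, Hsu and Bishop [SHB19] take a different approach. Their code is uniformly random and secret, and their decoder abstains unless the predicted bits are close to a codeword. They assume that every allowed perturbation fails against a noticeable fraction of the random splits that separate the true class from the target class. Their CIFAR-10 experiments support this for most pairs of classes, but show that one class, the frog, is an easy target. The assumption is immediate at radii where the binary classifiers are already robust. It was left unproved beyond that range.

We prove the assumption, for most classes, at a radius larger by a factor of order $\sqrt N$. The binary classifiers can be any halfspaces, including linear heads on a shared feature map. If their margin is $\varepsilon$, then all failures at radius $R$ involve one of $O((R/\varepsilon)^2)$ classes, however large $N$ is. We then prove the same bound directly for the ensemble, against an adversary who knows the code and all the classifiers. Examples show that both bounds are optimal.

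These results separate the three ingredients of the defense. In Euclidean norm, secrecy is not needed for the gain. Abstention is needed, and the gain disappears once the decoder tolerates errors in more than a quarter of the bits. Randomness matters for a reason unrelated to guessing a key: a code that guarantees the gain must be a *rigid* matrix. Linear codes are far from rigid, and they guarantee a gain of at most $N^{o(1)}$.

Our tools come from earlier work. The upper bounds use the Rademacher argument that limits large-margin shattering [Gur01], applied to perturbations instead of data points, together with a matrix version like that of Srebro and Shraibman [SS05]. Daniely, Sabato and Shalev-Shwartz [DSS12] used the limited capacity of halfspaces to show that random codes can hurt accuracy; here the same limitation works against the attacker. The relevant notion of rigidity is due to Linial and Shraibman [LS09], who showed that most sign matrices have it. Our attack on linear codes adapts the interpolation argument of Alman and Williams [AW17], which was also used for approximate sign rank in [BHKR26]. To our knowledge, the amplification theorems, their matching examples, and the connection between adversarial robustness and rigidity are new.

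## 2 Preliminaries

The classes are $[N]=\{1,\dots,N\}$ with $N\ge2$, and inputs lie in $\mathbb R^d$. The norm is Euclidean unless stated otherwise, and $\|\cdot\|_*$ denotes its dual. The symbols $\mathbf e_i,\mathbf u_i,\mathbf u$ denote distinct standard basis vectors.

A *halfspace* is a classifier $f:\mathbb R^d\to\{\pm1\}$ together with a score
$$g(x)=\langle w,x\rangle+c,\qquad \|w\|_*\le1,$$
such that $f(x)g(x)\ge0$ for all $x$. Its *margin* on a point $x$ with binary label $s$ is $s\,g(x)$. When $\|w\|_*=1$, a positive margin equals the distance to the decision boundary. For linear heads on a common $L$-Lipschitz feature map, our results apply in feature space, and radius $R$ there gives radius $R/L$ in input space.

Some examples use the hard-margin support vector machine (SVM) without an intercept. Given points $x_i$ with labels $s_i$, it finds the shortest $w$ such that $s_i\langle w,x_i\rangle\ge1$ for all $i$, and uses the score $\langle w,x\rangle/\|w\|$. Ties go to the label of the first training point.

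### 2.1 Threat model

As in [SHB19], a multiclass classifier $F$ may abstain by returning $\omega$. Given a point $x$ of class $y$, the adversary wins by producing $\rho$ with $\|\rho\|\le R$ and $F(x+\rho)\notin\{y,\omega\}$. Our guarantees say that no such $\rho$ exists, so they place no limit on queries or running time.

We record successful attacks as the edges of a graph $G$ on the classes. Let $\nu(G)$ be the number of edges in a largest matching. An *exceptional set* is a set of classes that meets every edge. The endpoints of a largest matching form one, so the smallest exceptional set has between $\nu(G)$ and $2\nu(G)$ elements.

### 2.2 Random binary classifiers

A split $z\in\{\pm1\}^N$ gives the label $z_y$ to every training point of class $y$. Training on these labels produces a halfspace $f_z$ with score $g_z$. We allow any map $z\mapsto(f_z,g_z)$, and we take $z$ to be uniformly random.

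**Definition 1 (Attack graph of a random binary classifier).** Fix $\varepsilon>0$ and $\alpha\ge0$. A labeled point $(x,y)$ is *$(\varepsilon,\alpha)$-clean* if $\Pr_z[z_yg_z(x)<\varepsilon]\le\alpha$. The graph $G_{\rm bin}(R,\delta)$ joins distinct classes $y$ and $t$ whenever there are a clean point $(x,y)$ and a perturbation $\|\rho\|\le R$ with
$$\Pr_z\big[f_z(x+\rho)\ne f_z(x)\;\big|\;z_y\ne z_t\big]\ge1-\delta .$$

Shi, Hsu and Bishop require $f_{-z}=-f_z$, which holds for every random binary classifier in our examples. Under this symmetry, the probability above is the one in their security challenge. Their assumption asks that the failure rate be at least $N^{-c}$ for every fixed $c>0$ and all large $N$.

### 2.3 Output-code ensembles

A *code* is a matrix $Z\in\{\pm1\}^{N\times M}$, with rows $Z_y$ and columns $Z^j$. Its *distance* is the least Hamming distance between two rows.

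**Construction 1 (Ensemble with abstention [SHB19]).** Take a code $Z$, a threshold $r>0$, and binary classifiers $f_1,\dots,f_M$. On input $x$, find a row $Z_t$ nearest in Hamming distance to the votes $(f_1(x),\dots,f_M(x))$. Set $F(x)=t$ if this distance is less than $rM$, and $F(x)=\omega$ otherwise.

In [SHB19], the code is uniformly random and $f_j=f_{Z^j}$. We allow arbitrary halfspaces $f_j$ with scores $g_j$. In particular, they and their feature map may be trained jointly after the code is drawn.

**Definition 2 (Attack graph of an ensemble).** A labeled point $(x,y)$ is *$(\varepsilon,\alpha)$-clean* for the ensemble if $Z_{yj}g_j(x)<\varepsilon$ for at most $\alpha M$ indices $j$. The graph $G_{\rm ens}(R)$ joins distinct classes $y$ and $t$ whenever there are a clean point $(x,y)$ and a perturbation $\|\rho\|\le R$ with $F(x+\rho)=t$.

Both definitions range over all clean points of $\mathbb R^d$. No data distribution is assumed.

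## 3 Security results

Our first theorem holds for any norm. Let $T$ be a constant such that
$$\mathbb E\Big\|\sum_{i=1}^k\sigma_i\rho_i\Big\|\le T\sqrt k\,\max_i\|\rho_i\|$$
for all $k$ and all vectors $\rho_i$, where the $\sigma_i$ are independent uniform signs. One can take $T=1$ for $\ell_2$ and $T=\sqrt{2\ln(2d)}$ for $\ell_\infty$ (Lemma 7).

**Theorem 1.** *Suppose $2\delta+4\alpha<1$. For every random binary classifier made of halfspaces, and every $R$,*
$$\nu\big(G_{\rm bin}(R,\delta)\big)\le\frac{2T^2}{(1-2\delta-4\alpha)^2}\Big(\frac R\varepsilon\Big)^2 .$$

For example, take $\delta=1/4$ and $\alpha=1/16$. Outside a set of at most $64T^2(R/\varepsilon)^2$ classes, every perturbation of a clean point has failure rate above $1/4$. This is stronger than the failure rate assumed in [SHB19], and it covers all but $o(N)$ classes whenever $R=o(\varepsilon\sqrt N/T)$.

The second theorem concerns the ensemble in Euclidean norm. Its proof does not use the reduction of [SHB19].

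**Theorem 2.** *Let $\gamma=\frac14-r-\alpha>0$ and $M\ge16\gamma^{-2}\ln N$. With probability at least $1-2e^{-\gamma^2M/8}$, a uniformly random code has distance at least $(\frac12-\gamma)M$ and has the following property. In every dimension, for all halfspaces $f_1,\dots,f_M$, all $\varepsilon>0$, and all $R\le\gamma\varepsilon\sqrt M/6$,*
$$\nu\big(G_{\rm ens}(R)\big)\le\frac{36}{\gamma^2}\Big(\frac R\varepsilon\Big)^2 .$$

This gives a guarantee against untargeted attacks. Suppose also that $M\ge N$ and $\alpha<r$. Fix $\eta\in(0,1)$ and set
$$R=\gamma\varepsilon\sqrt{\eta N/72}. \tag{1}$$
There is an exceptional set $B$ of at most $\eta N$ classes. Modify the ensemble to abstain whenever it would output a class in $B$. Then every clean point of a class outside $B$ is classified correctly, and no perturbation of norm at most $R$ gives it a wrong label.

The gain is measured against the margin of the members. For data in the unit ball, fitting random splits forces this margin down to $O(1/\sqrt N)$ [Gur01]. Equation (1) says that the ensemble recovers the entire loss: a margin of order $1/\sqrt N$ yields a constant radius.

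We outline the argument and give the full proofs in Appendix A. Suppose $\rho_i$ moves a clean point of class $y_i$ to class $t_i$, for $k$ disjoint pairs of classes. On most splits that separate the $i$th pair, the change in score $\langle w,\rho_i\rangle$ has sign $z_{t_i}$ and magnitude at least $\varepsilon$. Disjointness makes these signs independent. The weight vector is therefore fitting random labels on $\rho_1,\dots,\rho_k$ with margin $\varepsilon$, which is possible only if $k=O((R/\varepsilon)^2)$.

On the remaining splits, the score can move in the wrong direction by much more than $\varepsilon$. We clip the changes in score and then remove the clipping with the contraction inequality. This step uses the independence of the entries of the code. Theorem 4 will show that orthogonality of its rows is not enough.

## 4 Limiting examples

### 4.1 Analysis of the radius

The constant in Theorem 1 is sharp for small failure rates, which is the regime of [SHB19]. Theorem 2 is optimal up to a constant for fixed $\gamma$, among all codes.

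**Theorem 3.** *Let $1\le k\le N/2$.*

*(a) There are a training set and values $R,\varepsilon$ with $2(R/\varepsilon)^2=(1+O(k^{-1/3}))\,k$ for which the SVM has $\nu(G_{\rm bin}(R,0))\ge k$, where $\alpha=e^{-2k^{1/3}}$.*

*(b) For every code with distinct rows and every $r>0$, there are halfspaces with $\nu(G_{\rm ens}(R))\ge k$, where $\alpha=0$, $\varepsilon=1/\sqrt{2N}$ and $R=\varepsilon\sqrt{8\min(k,M)}$.*

Thus, as $N\to\infty$ and $\alpha,\delta\to0$, the least radius at which the assumption can fail on a perfect matching of the classes is $(\frac12+o(1))\varepsilon\sqrt N$. In example (b), each of $k$ classes can be reached from every other class, so exceptional classes cannot be avoided.

### 4.2 Analysis of linear codes

Let $N=2^n$, identify the classes with $\mathbb F_2^n$, and write $\chi_y(v)=(-1)^{y\cdot v}$. A code is *linear* if $Z_{yj}=\chi_y(v_j)$ for some $v_1,\dots,v_M\in\mathbb F_2^n$. Using every $v$ once gives the Walsh–Hadamard code. Its distance is $M/2$, which is better than that of a typical random code.

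**Theorem 4.** *Let $n\ge3$ and $1\le q\le n$. There is a training set in the unit ball, with points of different classes at distance at least $2/3$, such that the following hold.*

*(a) On every split $z$, the SVM has margin $\varepsilon=1/\sqrt{2N}$ on the training set.*

*(b) For every class $t$ there is a random perturbation $\rho$, whose distribution does not depend on the code, with*
$$\|\rho\|\le\varepsilon\exp\Big(15\sqrt{nq\ln(en/q)}\Big).$$
*For every linear code of distance at least $2rM$, with probability at least $1-2e^{-q}/r$ over $\rho$, the ensemble of SVMs satisfies $F(x+\rho)=t$ for all training points $x$ outside class $0$.*

Fix $r<1/4$, take $q=\ln(200/r)$, and let $M=N$ be large. The Walsh–Hadamard ensemble can be sent to any target, with probability at least $0.99$, by a perturbation of norm
$$N^{-1/2}\exp\big(O(\sqrt{\log N\log\log N})\big)=N^{-1/2+o(1)}.$$
Now replace the code by a uniformly random one, keeping the data and the training algorithm. By (1), all but $\eta N$ classes are protected at the constant radius $\gamma\sqrt\eta/12$.

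The attack makes no queries, so drawing the linear code secretly does not help. The proof also shows that the perturbed point is itself $(\varepsilon,r)$-clean for class $t$. It therefore fools every decoder that is correct on such points, including decoders that read the scores.

### 4.3 Analysis of the hypotheses

The restrictions on the threshold, the classifiers and the norm are all needed.

**Proposition 5.**

*(a) Let $r>1/4$, let $N\ge6$ be even, and put $\theta=\min(r-\frac14,\frac18)$. There are a random binary classifier made of halfspaces, a margin $\varepsilon$, and a perfect matching of the classes with the following property. For a uniformly random code and $\alpha=0$, each matched pair is an edge of $G_{\rm ens}(7\varepsilon)$ with probability at least $1-M^{-1/2}-2Ne^{-2\theta^2M}$.*

*(b) There are networks $f_z$, each with two ReLU units and a linear term, points $x_y$, and $\varepsilon>0$ such that $f_z=z_y$ on the ball of radius $\varepsilon$ around $x_y$. Yet for each $t$, one perturbation of norm below $6\varepsilon$ gives $f_z(x_y+\rho)=z_t$ for all $y$ and $z$.*

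*(c) In the $\ell_\infty$ norm, for every code with distinct rows, there are halfspaces and a margin $\varepsilon$ for which $G_{\rm ens}(4\varepsilon)$ is complete, with $\alpha=0$.*

## 5 Discussion

For halfspaces in Euclidean norm, the worst-case gain of the random ensemble over the margin of its members is of order $\sqrt{\min(M,N)}$. This statement is for a fixed threshold below $1/4$, a fixed small fraction of exceptional classes, and $M$ at least a large multiple of $\log N$. It does not cover the separately trained residual networks in the experiments of [SHB19]. By Proposition 5(b), a guarantee for such networks would need information beyond their size and margin. We also give no efficient algorithm for finding the exceptional set.

It would be useful to have an explicit code satisfying Theorem 2. The *margin complexity* of a sign matrix $A$ is the least $\Lambda$ for which there are vectors $\|a_t\|\le\Lambda$ and $\|b_j\|\le1$ with $A_{tj}\langle a_t,b_j\rangle\ge1$ for all $t,j$. Suppose a code of distance at least $2rM$ differs from such a matrix in fewer than $rNM/2$ entries. Then more than half its rows have fewer than $rM$ changes, and Lemma 2 makes all those classes reachable at radius $\sqrt8\Lambda\varepsilon$. A code with polynomial gain must therefore retain polynomial margin complexity after a constant fraction of its entries is changed. This is the rigidity studied in [LS09], and we know of no explicit family of polynomial length that has it.

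## A Proofs

### A.1 Security results

Let $\psi(s)=\max(-1,\min(1,s))$. Both proofs use the following observation. Suppose a halfspace has margin at least $\varepsilon$ at $x$ for the label $-s$, and predicts $s$ at $x+\rho$. Then $s\,g(x)\le-\varepsilon$ and $s\,g(x+\rho)\ge0$. Subtracting gives $s\langle w,\rho\rangle\ge\varepsilon$, so
$$s\,\psi\big(\langle w,\rho\rangle/\varepsilon\big)=1. \tag{2}$$

**Proof of Theorem 1.** Take a matching $(y_1,t_1),\dots,(y_k,t_k)$, witnessed by clean points $(x_i,y_i)$ and perturbations $\rho_i$. Put $\Delta_i=(z_{t_i}-z_{y_i})/2$. These variables are independent, and take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.

Let $E_i$ be the event that $\Delta_i\ne0$, that $z_{y_i}g_z(x_i)\ge\varepsilon$, and that $f_z(x_i+\rho_i)\ne f_z(x_i)$. By Definition 1,
$$\Pr[E_i]\ge\tfrac12(1-\delta)-\alpha .$$
Let $w_z$ be the weight vector of $g_z$. By (2), the variable $\Delta_i\psi(\langle w_z,\rho_i\rangle/\varepsilon)$ equals $1$ on $E_i$. It is $0$ when $\Delta_i=0$, and it is always at least $-1$. Its expectation is therefore at least
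$$2\Pr[E_i]-\tfrac12\ge\tfrac12(1-2\delta-4\alpha).$$
Sum over $i$ and apply Lemma 5:
$$
\begin{aligned}
\frac k2(1-2\delta-4\alpha)
&\le\mathbb E\sup_{\|w\|_*\le1}\sum_i\Delta_i\,\psi\big(\langle w,\rho_i\rangle/\varepsilon\big)\\
&\le\frac1\varepsilon\,\mathbb E\Big\|\sum_i\Delta_i\rho_i\Big\|
\le\frac{TR}\varepsilon\,\mathbb E\sqrt{\textstyle\sum_i|\Delta_i|}
\le\frac{TR}{\varepsilon}\sqrt{\frac k2}.
\end{aligned}
$$
The third inequality conditions on the $|\Delta_i|$, and the fourth is Jensen's inequality. Solving for $k$ proves the theorem. ∎

**Proof of Theorem 2.** We first define a property of $Z$ alone. Put
$$\Lambda_k=\frac\gamma6\sqrt{\min(k,M)} .$$
For a list $\mathcal L=((y_i,t_i))_{i\le k}$ of disjoint ordered pairs of classes, define the $k\times M$ matrix $\Delta_{ij}=(Z_{t_ij}-Z_{y_ij})/2$ and the quantity
$$S_{\mathcal L}=\sup\sum_{i,j}\Delta_{ij}\,\psi(\langle w_j,a_i\rangle).$$
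The supremum is over vectors $\|w_j\|\le1$ and $\|a_i\|\le\Lambda_k$ in any dimension.

For all such vectors, Cauchy–Schwarz gives
$$\sum_{i,j}\Delta_{ij}\langle w_j,a_i\rangle\le\|\Delta\|_{\rm op}\,\Lambda_k\sqrt{kM}.$$
The entries of $\Delta$ are independent and symmetric, and $\Delta$ is half the difference of two uniform sign matrices. Lemmas 5 and 6 therefore give
$$\mathbb ES_{\mathcal L}\le\sqrt{2\pi\max(k,M)}\;\Lambda_k\sqrt{kM}=\frac{\sqrt{2\pi}}6\,\gamma kM<\frac{\gamma kM}2 .$$
The variable $S_{\mathcal L}$ depends on $2kM$ entries of $Z$. Changing one entry changes it by at most $1$, since $|\psi|\le1$. By Lemma 4,
$$\Pr[S_{\mathcal L}\ge\gamma kM]\le e^{-\gamma^2kM/4}.$$

Let $p=e^{-\gamma^2M/8}$. The hypothesis on $M$ gives $p\le N^{-2}\le1/4$. There are at most $N^{2k}$ lists of length $k$. The probability that some list, of any length $k$, has $S_{\mathcal L}\ge\gamma kM$ is thus at most
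$$\sum_{k\ge1}N^{2k}p^{2k}\le\sum_{k\ge1}p^k\le\tfrac43p .$$
By Hoeffding's inequality, the distance of the code is below $(\frac12-\gamma)M$ with probability at most $N^2e^{-2\gamma^2M}\le p^{15}$. The two bounds sum to at most $2p$. Fix a code for which neither event occurs.

Now take any halfspaces, with weight vectors $w_j$. Suppose $G_{\rm ens}(R)$ has a matching $\mathcal L$ with $k>36R^2/(\gamma\varepsilon)^2$ edges, witnessed by clean points $(x_i,y_i)$ and perturbations $\rho_i$. Since also $R\le\gamma\varepsilon\sqrt M/6$, the vectors $a_i=\rho_i/\varepsilon$ have norm at most $\Lambda_k$.

Row $i$ of $\Delta$ has at least $(\frac12-\gamma)M$ nonzero entries. At most $\alpha M$ members have margin below $\varepsilon$ at $x_i$, and fewer than $rM$ disagree with $Z_{t_i}$ at $x_i+\rho_i$. Equation (2) applies to every other nonzero entry. Hence
$$\sum_j\Delta_{ij}\,\psi(\langle w_j,a_i\rangle)\ge(\tfrac12-\gamma)M-2(r+\alpha)M=\gamma M .$$
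Summing over $i$ gives $S_{\mathcal L}\ge\gamma kM$, a contradiction. ∎

### A.2 Optimality of the radius

The first lemma is the standard optimality condition for the SVM.

**Lemma 1.** *Suppose $w$ satisfies all the constraints $s_i\langle w,x_i\rangle\ge1$, and $w=\sum_i\lambda_is_ix_i$, where $\lambda_i\ge0$ and $\lambda_i=0$ unless constraint $i$ is tight. Then $w$ is the SVM solution.*

**Proof.** Every feasible $w'$ has $\langle w,w'\rangle\ge\sum_i\lambda_i=\|w\|^2$. It follows that $\|w'\|^2\ge\|w\|^2+\|w'-w\|^2$. ∎

**Lemma 2.** *Let $Z$ be a code, let $\|b_1\|,\dots,\|b_M\|\le1$, and put $\varepsilon=1/\sqrt{2N}$. There are halfspaces $f_j$ and $(\varepsilon,0)$-clean points $(x_y,y)$, one for each class, with the following property. For every vector $a$ there is a perturbation $\rho$ of norm $\sqrt8\,\|a\|\varepsilon$ such that, for all $y,t,j$,*
$$Z_{tj}\langle a,b_j\rangle\ge1\quad\Longrightarrow\quad f_j(x_y+\rho)=Z_{tj}.$$

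**Proof.** Take zero intercepts and
$$x_y=(\mathbf e_y,0),\qquad w_j=\varepsilon\,(Z^j,\sqrt N\,b_j),\qquad\rho=(0,2a/\sqrt N).$$
Then $\|w_j\|\le1$ and $g_j(x_y)=\varepsilon Z_{yj}$. The conclusion follows from $g_j(x_y+\rho)=\varepsilon(Z_{yj}+2\langle a,b_j\rangle)$. ∎

**Proof of Theorem 3.** (a) For $i\le k$, give classes $2i-1$ and $2i$ the points $\sqrt N\mathbf e_i+\mathbf u_i$ and $\sqrt N\mathbf e_i-\mathbf u_i$. Give each class $y>2k$ the point $\sqrt N\mathbf e_y$. Let $I=\{i\le k:z_{2i-1}\ne z_{2i}\}$. The SVM solution is
$$w=\sum_{i\in I}z_{2i-1}\mathbf u_i+\frac1{\sqrt N}\Big(\sum_{i\le k,\ i\notin I}z_{2i}\mathbf e_i+\sum_{y>2k}z_y\mathbf e_y\Big).$$
Indeed, all constraints are tight. Lemma 1 applies with coefficient $1/2$ on the points of pairs in $I$, coefficient $1/(2N)$ on those of the other pairs, and coefficient $1/N$ on the remaining points.

We have $\|w\|^2\le|I|+1$, and $|I|$ is binomial with parameters $k$ and $1/2$. By Hoeffding's inequality, every training point is clean with
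$$\varepsilon=(k/2+k^{2/3}+1)^{-1/2},\qquad\alpha=e^{-2k^{1/3}}.$$
Let $R=1+1/k$. Adding $-R\mathbf u_i$ to the point of class $2i-1$ changes the prediction whenever $i\in I$. All $k$ pairs are therefore edges.

(b) If $k\le M$, apply Lemma 2 with $b_j=(Z_{1j},\dots,Z_{kj})/\sqrt k$, and use $a=\sqrt k\,\mathbf e_t$ for each target $t\le k$. If $k>M$, use $b_j=\mathbf e_j$ and $a=Z_t$. In both cases $\|a\|=\sqrt{\min(k,M)}$ and $\langle a,b_j\rangle=Z_{tj}$ for every $j$. The votes at $x_y+\rho$ then equal $Z_t$ for every $y$. In particular, the pairs $\{t,k+t\}$ for $t\le k$ are edges. ∎

### A.3 Linear codes

The next lemma follows the interpolation method of [AW17]. We group the coordinates into blocks and bound the norms of the resulting vectors.

**Lemma 3.** *Let $1\le q\le n$. There are unit vectors $b_v$ and vectors $a_{t,u}$, indexed by $v,t,u\in\mathbb F_2^n$, such that*
$$\|a_{t,u}\|\le\exp\Big(13\sqrt{nq\ln(en/q)}\Big)$$
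*and, for all $t,v$ and uniformly random $u$,*
$$\Pr_u\big[\langle a_{t,u},b_v\rangle\ne\chi_t(v)\big]\le2e^{-q}.$$

**Proof.** Put
$$L=\ln(en/q),\qquad p=\lceil L\rceil,\qquad m=\lceil n/p\rceil,\qquad D=\min\big(m,\lceil\sqrt{2mq}\,\rceil\big).$$
Since $1\le L\le n$, we have $p\le\min(2L,n)$ and $m\le\min(n,2n/p)$. Also $D\le\frac52\sqrt{mq}$, and $m/D\le\max(1,\sqrt{m/q})\le n/q$. Therefore
$$pD\le5\sqrt{nqL},\qquad em/D\le e^p. \tag{3}$$

Partition the $n$ coordinates into $m$ blocks of size at most $p$. Let $\mathcal S\subseteq\mathbb F_2^n$ consist of the vectors that are nonzero on at most $D$ blocks. By (3),
$$|\mathcal S|\le2^{pD}(em/D)^D\le(2e)^{pD}.$$
Define the unit vectors $b_v=|\mathcal S|^{-1/2}(\chi_s(v))_{s\in\mathcal S}$.

Fix $t$, and let $t^{(i)}$ agree with $t$ on block $i$ and vanish elsewhere. Define
$$K(v)=\sum_{i=1}^m\frac{1-\chi_{t^{(i)}}(v)}2,\qquad\text{so that}\qquad\chi_t(v)=(-1)^{K(v)}.$$
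For uniform $v$, the variable $K(v)$ is binomial with parameters $m'$ and $1/2$, where $m'\le m$ counts the nonzero blocks of $t$.

Choose a set $J$ of $D+1$ consecutive integers in $[0,m]$ that contains every integer of $[0,m]$ within $D/2$ of $m'/2$. If $D=m$, then $K(v)$ always lies in $J$. Otherwise Hoeffding's inequality gives $\Pr_v[K(v)\notin J]\le2e^{-D^2/(2m)}$. In either case,
$$\Pr_v[K(v)\notin J]\le2e^{-q}. \tag{4}$$

Let $P$ be the polynomial of degree at most $D$ with $P(i)=(-1)^i$ for $i\in J$. Lagrange's formula and (3) show that, on $[0,m]$,
$$|P|\le\sum_{i=0}^D\frac{m^D}{i!\,(D-i)!}=\frac{(2m)^D}{D!}\le(2em/D)^D\le(2e)^{pD}.$$

Set $h_{t,u}(v)=\chi_t(u)P(K(v+u))$. This equals $\chi_t(v)$ whenever $K(v+u)\in J$. For fixed $v$ and uniform $u$, the failure probability is bounded by (4).

As a function of $v$, $h_{t,u}$ is a polynomial of degree at most $D$ in the characters $\chi_{t^{(i)}}(v)$. Its Fourier coefficients therefore vanish outside $\mathcal S$. Define
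$$a_{t,u}=|\mathcal S|^{1/2}\big(\widehat h_{t,u}(s)\big)_{s\in\mathcal S},$$
so that $\langle a_{t,u},b_v\rangle=h_{t,u}(v)$. Parseval's identity and (3) give
$$\|a_{t,u}\|\le|\mathcal S|^{1/2}\max_v|h_{t,u}(v)|\le(2e)^{3pD/2}\le e^{13\sqrt{nqL}}.\qquad∎$$

It remains to make the SVM place $b_v$ in its weight vector. A column of a linear code is determined by its values on $n$ basis classes. We arrange for these values to select one support vector from class $0$.

**Proof of Theorem 4.** Let $\beta_1,\dots,\beta_n$ be the standard basis of $\mathbb F_2^n$. Place the vectors of Lemma 3 in a space orthogonal to the vectors $\mathbf e_y$, $y\in\mathbb F_2^n$. Define positive numbers $\lambda,\kappa,\tau$ by
$$\lambda=\frac{N+1}2,\qquad\lambda\kappa^2=2-\frac1n,\qquad\lambda\tau^2=\frac1n .$$
Each class $y\ne0$ has the single training point $\mathbf e_y$. Class $0$ has the $N$ points
$$x_v=\kappa\mathbf e_0+\tau b_v-\frac1n\sum_{i=1}^n(-1)^{v_i}\mathbf e_{\beta_i},\qquad v\in\mathbb F_2^n .$$
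Since $n\ge3$, we have $\|x_v\|^2=4/(N+1)+1/n\le1$. For $y\neq0$, the points $x_v$ and $\mathbf e_y$ differ by at least $1-1/n\ge2/3$ in coordinate $y$. Points of distinct nonzero classes are at distance $\sqrt2$.

(a) Fix a split $z$, and define $v^*\in\mathbb F_2^n$ by $(-1)^{v^*_i}=z_0z_{\beta_i}$. We claim that the SVM solution is
$$w=\sum_{y\ne0}z_y\mathbf e_y+z_0\lambda(\kappa\mathbf e_0+\tau b_{v^*}).$$
The constraints at the points $\mathbf e_y$, $y\ne0$, are tight. If $v$ is at Hamming distance $h$ from $v^*$, then
$$z_0\langle w,x_v\rangle=2-\frac1n+\frac{\langle b_v,b_{v^*}\rangle}n-\frac{n-2h}n=1+\frac{2h-1+\langle b_v,b_{v^*}\rangle}n .$$
This equals $1$ when $h=0$ and is at least $1$ when $h\ge1$. Moreover,
$$w=\lambda z_0x_{v^*}+\sum_{y\ne0}z_y\mathbf e_y+\frac\lambda n\sum_{i=1}^nz_{\beta_i}\mathbf e_{\beta_i}.$$
Lemma 1 proves the claim. Finally, $\|w\|^2=N-1+2\lambda=2N$, so the margin is $\varepsilon=1/\sqrt{2N}$.

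(b) Draw $u$ uniformly and set $\rho=2a_{t,u}/(\lambda\tau)$. Then
$$\frac{\|\rho\|}\varepsilon=2\sqrt{\frac{2Nn}\lambda}\,\|a_{t,u}\|\le4\sqrt n\,\|a_{t,u}\|.$$
The stated bound follows from Lemma 3, because $4\sqrt n\le e^{2\sqrt n}$ and $q\ln(en/q)\ge1$.

Column $j$ of a linear code is the split $z_y=\chi_y(v_j)$. For this split, $z_0=1$ and $v^*=v_j$. Hence, for every $y\ne0$,
$$g_j(\mathbf e_y+\rho)=\varepsilon\big(Z_{yj}+2\langle a_{t,u},b_{v_j}\rangle\big).$$
Call $j$ *good* if $\langle a_{t,u},b_{v_j}\rangle=Z_{tj}$. For good $j$ we have $Z_{tj}g_j(\mathbf e_y+\rho)\ge\varepsilon$ for all $y\ne0$.

By Lemma 3, the expected fraction of columns that are not good is at most $2e^{-q}$. By Markov's inequality, this fraction is below $r$ with probability at least $1-2e^{-q}/r$. The votes are then at distance less than $rM$ from $Z_t$. Since the code has distance at least $2rM$, the row $Z_t$ is the unique nearest one, and the ensemble outputs $t$. ∎

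### A.4 The hypotheses

**Proof of Proposition 5.** (a) Fix a perfect matching and write $\bar y$ for the partner of $y$. Let $\pi(z)=z_1z_2z_3z_4z_5$. Let $m_y(z)=1$ if $z_y\ne z_{\bar y}$, and $m_y(z)=3$ otherwise. With $\varepsilon=1/\sqrt{10N}$, use zero intercept and
$$w_z=\varepsilon\Big(\sum_ym_y(z)z_y\mathbf e_y+\sqrt N\,\pi(z)\mathbf u\Big).$$
Then $\|w_z\|\le1$, and each $(\mathbf e_y,y)$ is $(\varepsilon,0)$-clean.

For $s=\pm1$, the perturbation $\rho_s=2s\mathbf u/\sqrt N$ has norm below $7\varepsilon$. The vote at $\mathbf e_y+\rho_s$ is $z_y$ if $z_y=z_{\bar y}$, and $s\pi(z)$ otherwise. It therefore equals
$$\frac{z_y+z_{\bar y}}2+s\,\pi(z)\,\frac{1-z_yz_{\bar y}}2 .$$
The second term is a combination of characters of degree at least $3$. Thus the vote disagrees with $z_{\bar y}$ with probability $1/4$, and with each $z_t$, $t\notin\{y,\bar y\}$, with probability $1/2$.

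By Hoeffding's inequality, the following holds for both signs $s$, except with probability at most $2Ne^{-2\theta^2M}$. The distance from the votes to $Z_{\bar y}$ is below $(\frac14+\theta)M$, and their distance to every $Z_t$ with $t\notin\{y,\bar y\}$ is above $(\frac12-\theta)M$.

The distance to $Z_y$ minus the distance to $Z_{\bar y}$ equals
$$s\sum_j\pi(Z^j)\,\frac{Z_{\bar yj}-Z_{yj}}2 .$$
The summands are independent and take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The sum vanishes with probability $\binom{2M}M4^{-M}\le M^{-1/2}$. Otherwise, one choice of $s$ makes $Z_{\bar y}$ the unique nearest row, at distance less than $rM$.

(b) Write an input as $(x',x'',u)\in\mathbb R^N\times\mathbb R^N\times\mathbb R$. Let $f_z$ be the sign of
$$\operatorname{ReLU}\big(\langle z,x'\rangle-\sqrt Nu\big)-\operatorname{ReLU}\big(-\langle z,x'\rangle-\sqrt Nu\big)+\langle z,x''\rangle,$$
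with ties going to $z_1$. This function has Lipschitz constant at most $(2\sqrt2+1)\sqrt N<4\sqrt N$, and it equals $z_y$ at $x_y=(\mathbf e_y,0,0)$. We may therefore take $\varepsilon=1/(4\sqrt N)$.

The perturbation $\rho=(0,\mathbf e_t,1)/\sqrt N$ has norm $4\sqrt2\,\varepsilon<6\varepsilon$. At $x_y+\rho$ both ReLU units vanish, and the value is $z_t/\sqrt N$.

(c) Take zero intercepts and
$$\varepsilon=\frac1{2N},\qquad x_y=(\mathbf e_y,0),\qquad w_j=\varepsilon\,(Z^j,N\mathbf e_j).$$
Then $\|w_j\|_1=1$ and $g_j(x_y)=\varepsilon Z_{yj}$. The perturbation $\rho=(0,2Z_t/N)$ has $\|\rho\|_\infty=4\varepsilon$, and $g_j(x_y+\rho)=\varepsilon(Z_{yj}+2Z_{tj})$. The votes equal $Z_t$. ∎

## B Probability inequalities

**Lemma 4 (McDiarmid's inequality).** *Let $S$ be a function of $m$ independent variables, and suppose that changing any one of them changes $S$ by at most $1$. Then for every $u\ge0$,*
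$$\Pr[S\ge\mathbb ES+u]\le e^{-2u^2/m}.$$
*The same bound holds for the lower tail. For binomial $S$ this is Hoeffding's inequality.*

**Lemma 5 (Contraction).** *Let $\Delta_1,\dots,\Delta_m$ be independent symmetric variables with values in $\{-1,0,1\}$. Let $A\subset\mathbb R^m$ be nonempty and bounded, and let $\psi$ be $1$-Lipschitz. Then*
$$\mathbb E\sup_{a\in A}\sum_i\Delta_i\psi(a_i)\le\mathbb E\sup_{a\in A}\sum_i\Delta_ia_i .$$

For uniform signs this is [SB14, Lemma 26.9]. The stated form follows by conditioning on the set of indices where $\Delta_i\ne0$.

**Lemma 6.** *A $k\times M$ matrix $\Sigma$ of independent uniform signs satisfies $\mathbb E\|\Sigma\|_{\rm op}\le\sqrt{2\pi\max(k,M)}$.*

A standard Gaussian matrix $G$ satisfies $\mathbb E\|G\|_{\rm op}\le\sqrt k+\sqrt M$ [Ver18, Theorem 7.3.1]. If $\Sigma$ is its matrix of signs, then $\mathbb E[G\mid\Sigma]=\sqrt{2/\pi}\,\Sigma$. Jensen's inequality gives the lemma.

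**Lemma 7.** *For independent uniform signs $\sigma_i$ and vectors $\rho_1,\dots,\rho_k\in\mathbb R^d$,*
$$\mathbb E\Big\|\sum_i\sigma_i\rho_i\Big\|_2\le\sqrt k\,\max_i\|\rho_i\|_2,\qquad\mathbb E\Big\|\sum_i\sigma_i\rho_i\Big\|_\infty\le\sqrt{2k\ln(2d)}\,\max_i\|\rho_i\|_\infty .$$

The first bound follows by computing the second moment. The second is Massart's lemma [SB14, Lemma 26.8], applied to the $d$ coordinates and their negatives.
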